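# Limits of Preference-Based Intention Revision from a Database Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representation theorem of van Zee and Doder, a pre-order revises beliefs and a selection function revises intentions. We ask which further postulates turn the selection function into one fixed preference. Suppose there are $k\ge2$ actions and $n\ge3$ time points, with at most one intention per time point. A fixed priority order is characterized by universal postulates that compare four revisions, and four are necessary. For fixed $k$, additive weights require $\Theta(n)$ revisions. A fixed ranking of intention databases requires between $4k^{n-2}$ and $k^n/(k-1)$, which is exactly $2^n$ for two actions. Hence no finite list of universal postulates characterizes fixed rankings for all horizons. For fixed $k$ and $d$, a postulate with $d$ quantifier blocks needs size $2^{\Theta(n/d)}$, where size bounds both the number of revisions and the bits in each block but the last.

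## 1 Introduction

Shoham's [2009] database perspective treats intention revision as the maintenance of a calendar, which has to stay coherent with what its owner believes. Following Icard et al. [2010], van Zee and Doder [2016] give twelve postulates for this task. They prove that the operators satisfying them are those induced by a pre-order on models together with a selection function for intentions. The selection function is meant to express which intentions the agent prefers to keep. However, its defining conditions repeat five of the postulates, and they do not require any preference to exist. The journal version [van Zee et al., 2020] also uses a selection function.

The natural improvement is to add postulates until the selection function maximizes a single ranking, namely the owner's preference over calendars. We determine how large such postulates must be. A universal postulate has *width* $q$ if each of its instances mentions at most $q$ revisions. The twelve original postulates have width two.

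We obtain three results, for $k\ge2$ actions and $n\ge3$ time points, with at most one intention per time point. First, we prove representation theorems for three kinds of fixed preference (Section 3). Secondly, we construct operators showing that, for fixed $k$, the width of each theorem is optimal up to a constant factor (Section 4).

| Fixed preference | Width necessary | Width sufficient |
|---|---|---|
| Priority order on intentions | $4$ | $4$ |
| Additive weights on intentions | $2\lfloor n/4\rfloor$, for $n\ge8$ | $kn+1$ |
| Ranking of databases | $4k^{n-2}$ | $k^n/(k-1)$ |

For $k=2$ the bounds in the last row coincide: a single instance of a postulate must mention as many revisions as there are complete schedules. In contrast, width two suffices if the ranking may change with the current intention database. Thirdly, we show that the exponential bound survives any fixed number of quantifier alternations, provided the outer quantified variables count towards the size of a postulate (Section 5).

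## 2 Preliminaries: Revision with a Selection Function

We recall the framework of van Zee and Doder [2016], and then define preferences and postulates.

### 2.1 Beliefs, Intentions and Coherence

The actions are $0,\dots,k-1$. An *intention* is a pair $(a,t)$ of an action and a time point $0\le t<n$. A *database* is a set of intentions with at most one per time point, as the definition of coherence presupposes. A *schedule* is a database of size $n$. We write databases as words, with $-$ for a free time point. Two databases are *compatible* if their union is a database, and otherwise they *clash*.

A model is a path in a rooted tree without leaves, whose edges carry deterministic actions. The atom $post(a)$ holds after every $a$-edge. For each nonempty action sequence $u$ there is an atom $pre(u)$, subject to the following conditions at every state:

1. If $pre(ub)$ holds, then so does $pre(u)$.
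2. If $pre(a)$ holds, then there is an $a$-successor.
3. If $pre(au)$ holds, then there is an $a$-successor at which $pre(u)$ holds.

Atoms in formulas are indexed by time, and $\Box_0$ and $\Diamond_0$ quantify over the paths of the tree. A *strong belief* is a Boolean combination of formulas $\Box_0\alpha$. The language is bounded in time and contains $pre(u)_t$ whenever $t+|u|\le n$.

For a nonempty database $J$ with first time point $t$, let
$$Cohere(J)=\Diamond_0\bigvee_u pre(u)_t,$$
where $u$ ranges over the sequences that run from the first to the last time point of $J$ and agree with $J$. Let $Cohere(\emptyset)=\top$. The database $J$ is *coherent* with $\psi$ if $\psi\wedge Cohere(J)$ is satisfiable. A set of intentions that is not a database is never coherent. By conditions 1 and 3, subsets of coherent databases are coherent.

**Lemma 1.**
*(a) For each nonempty set $S$ of schedules there is a satisfiable strong belief $\varphi_S$ whose coherent databases are exactly the subsets of members of $S$.*

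*(b) For each database $U$ and nonempty family $\mathcal G$ of subsets of $U$, there is a satisfiable strong belief $\varphi_{U,\mathcal G}$ with which a subset of $U$ is coherent iff it is included in a member of $\mathcal G$.*

*Proof.* (a) Call $(u,t)$ allowed if $u$ occurs from time $t$ onwards as a contiguous part of some member of $S$. Let $\varphi_S$ be the conjunction of $\Box_0\neg pre(u)_t$ over all other pairs with $t+|u|\le n$. A database coherent with $\varphi_S$ is then included in a member of $S$.

Conversely, take the full $k$-ary tree with all postconditions true. Make $pre(u)$ true at depth $t$ iff $(u,t)$ is allowed. Conditions 1–3 hold. This tree satisfies $\varphi_S$, and it satisfies $Cohere(J)$ whenever $J$ is included in a member of $S$.

(b) Since $k\ge2$, each $G\in\mathcal G$ equals $v_G\cap U$ for some schedule $v_G$. Apply (a) to these schedules. ∎

### 2.2 Revision Operators

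A *request* $(\psi,I,\varphi,i)$ consists of a current strong belief and database, a new strong belief, and a new intention. We take $\varphi$ to be satisfiable, since otherwise no answer can both imply $\varphi$ and be coherent. As in van Zee and Doder's proof, $i$ may be the empty intention $\epsilon$. In that case $\{i\}$ is read as $\emptyset$ and any requirement to contain $i$ is void.

An *operator* answers each request with a pair $(\psi',I')$, subject to twelve postulates. We call $I'$ the *outcome*. Postulates (P1)–(P6) are those of Katsuno and Mendelzon [1991] for obtaining $\psi'$ from $\psi$ and $\varphi$. In the others, coherence is with respect to $\psi'$.

- (P7) $I'$ is coherent.
- (P8) If $\{i\}$ is coherent, then $i\in I'$.
- (P9) If $I\cup\{i\}$ is coherent, then $I\cup\{i\}\subseteq I'$.
- (P10) $I'\subseteq I\cup\{i\}$.
- (P11) $I'$ is determined by $I$, $i$ and the models of $\psi'$.
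- (P12) No $J$ with $I'\subsetneq J\subseteq I\cup\{i\}$ is coherent.

An *option* of a request is a coherent subset of $I\cup\{i\}$ that contains $i$ if $\{i\}$ is coherent.

**Lemma 2.** *Assume (P1)–(P6). Every request has an option, and the union of its options is a database. Moreover, (P7)–(P10) and (P12) hold iff every outcome is a maximal option.*

*Proof.* By (P3), $\psi'$ is satisfiable, so $\{i\}$ or $\emptyset$ is an option. If $i\ne\epsilon$ and $\{i\}$ is coherent, every option is included in the database $I[i]$ obtained by writing $i$ into $I$ at its time point. Otherwise every option is included in $I$.

Postulates (P7), (P8) and (P10) say that $I'$ is an option. A coherent set between an option and $I\cup\{i\}$ is again an option. Thus (P12) says that $I'$ is maximal, and (P9) follows. ∎

### 2.3 Preferences and Postulates

**Definition 1 (Ranked Operator).** A *ranking* is a strict linear order $\succ$ on all databases such that $J\supsetneq K$ implies $J\succ K$. An operator is *ranked* if there is one ranking for which every outcome is the best option. The operator is moreover

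- *additive* if the ranking can be chosen to compare the sums $w(J)=\sum_{x\in J}w(x)$, for some positive weights $w$;
- *prioritized* if, for some linear order on intentions, the ranking can be chosen so that $J\succ K$ iff the greatest element of $J\triangle K$ lies in $J$.

Prioritized operators are additive, with powers of two as weights.

All operators that we construct use *full meet* revision for beliefs: $\psi'$ is $\psi\wedge\varphi$ if this is satisfiable, and $\varphi$ otherwise. This satisfies (P1)–(P6). By Lemma 2, any rule that picks a maximal option as a function of the set of options then defines an operator. We write $*_\succ$ for the one that picks the $\succ$-best option.

**Example 1 (Running Example).** On each of three days an agent can teach (0), review (1) or rest (2). She learns that she must rest at least once, so a schedule consisting only of work must lose one intention. Suppose she would revise as follows.

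| Schedule | `000` | `001` | `101` | `100` | `110` | `111` | `011` | `010` |
|---|---|---|---|---|---|---|---|---|
| Outcome | `00-` | `-01` | `10-` | `1-0` | `11-` | `-11` | `01-` | `0-0` |

Reading the table cyclically, each outcome is a rejected option in the next column. So no ranking explains all eight revisions. We will see that any seven of them can be explained.

Our notion of a postulate is deliberately generous. It follows the normal characterizations of Ben-Naim [2006].

**Definition 2 (Width).** A *$q$-test* submits at most $q$ requests to an operator, each chosen as a function of the earlier answers, and then accepts or rejects. The functions involved are arbitrary. A *universal postulate of width $q$* is any set of $q$-tests, and it holds if all of them accept. A postulate *characterizes* a class if the operators satisfying it are exactly the members of the class. The *width of a class* is the least width of a universal postulate characterizing it.

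Any list of universal postulates of width $q$ is itself such a postulate. Iterated revisions and arbitrary logical side conditions are allowed.

## 3 Postulates and Representation Theorems

### 3.1 Postulates

Let $\mathcal G$ be a nonempty family of pairwise compatible databases, with union $U$. The *probe* for $\mathcal G$ is the request $(\top,U,\varphi_{U,\mathcal G},\epsilon)$. By (P2), the revised belief is equivalent to $\varphi_{U,\mathcal G}$. Hence the options are the subsets of members of $\mathcal G$, and the outcome belongs to $\mathcal G$.

For distinct compatible $J$ and $K$, write $J\gg K$ if the probe for $\{J,K\}$ returns $J$. Exactly one of $J\gg K$ and $K\gg J$ holds, and $J\supsetneq K$ implies $J\gg K$. For a nonempty database $U$, let $top(U)$ be the intention kept by the probe for $\{\{x\}:x\in U\}$. Let $\chi(J)\in\mathbb R^{kn}$ be the indicator vector of $J$.

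Call $(I',J)$ a *rejection* if some request has outcome $I'$ and an option $J\ne I'$. We consider the following postulates.

- (R) If $(I',J)$ is a rejection, then $I'\gg J$.
- (T) If $(I',J)$ is a rejection, then $top(I'\triangle J)\in I'$.
- (A$_L$) The relation $\gg$ has no cycle of length $L$.
- (C) For any $kn+1$ rejections $(I'_h,J_h)$, not necessarily distinct, the convex hull of the vectors $\chi(I'_h)-\chi(J_h)$ does not contain $0$.

Their widths are $2$, $2$, $L$ and $kn+1$. Postulate (R) says that a choice is confirmed in a direct comparison. Postulate (T) says that the most important intention at stake is kept. The last two are the usual acyclicity and cancellation conditions of choice theory [Richter, 1966; Scott, 1964].

### 3.2 Representation Theorems

Clashing databases are never options of the same request, so they cannot be compared directly. This leads to the following notion.

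**Definition 3 (Ring).** A *ring* is a cyclic sequence of $L\ge4$ distinct databases $D_1,\dots,D_L$ in which two distinct members are compatible iff they are consecutive. Its *links* are the databases $E_j=D_j\cup D_{j+1}$.

**Lemma 3.** *A shortest $\gg$-cycle within any family of databases has length three or is a ring. Every ring has length at most $k^n/(k-1)$.*

*Proof.* Two compatible, nonconsecutive members of a cycle are related by $\gg$. Whichever way they are related, they give a shorter cycle.

In a ring, let $Y_j$ be the set of schedules that include $D_j$ but not $D_{j+1}$. These sets are pairwise disjoint: by definition for consecutive indices, and by a clash otherwise. Since $D_{j+1}$ clashes with $D_{j-1}$ and $D_j$ does not, there is some $(a,t)\in D_{j+1}\setminus D_j$. By compatibility, $t$ is free in $D_j$. Filling it with the actions other than $a$ shows that $|Y_j|\ge k-1$. Hence $L(k-1)\le k^n$. ∎

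**Theorem 1 (Representation Theorem).** *An operator is*

1. *ranked iff it satisfies (R) and (A$_L$) for $3\le L\le k^n/(k-1)$;*
2. *additive iff it satisfies (C);*
3. *prioritized iff it satisfies (T) and (A$_4$).*

*Proof.* 1. A ranking that represents the operator agrees with $\gg$ on compatible pairs, so the postulates hold. Conversely, Lemma 3 makes $\gg$ acyclic. Any linear extension of $\gg$ is a ranking, and it represents the operator by (R).

2. Let $V$ be the finite set of vectors $\chi(I')-\chi(J)$ arising from rejections. Weights that represent the operator have positive inner product with every member of $V$, which gives (C). Conversely, (C) and Carathéodory's theorem place $0$ outside the convex hull of $V$. So some $w$ has positive inner product with every member of $V$. Each pair $(\{x\},\emptyset)$ is a rejection, so $w$ is positive. A small perturbation makes the weights of all databases distinct.

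3. For a prioritized operator, $top(U)$ is the greatest element of $U$, so both postulates hold. Conversely, let $x=top(U)$ and $y\in U\setminus\{x\}$. Then $(\{x\},\{y\})$ is a rejection, and (T) gives $\{x\}\gg\{y\}$.

It follows that the singletons contain no $\gg$-cycle of length three. Length four is excluded by (A$_4$). There is also no ring of five or more singletons. In such a ring $D_1$ would clash with $D_3$ and $D_4$, so all three would share a time point, and $D_3$ would clash with $D_4$.

By Lemma 3, $\gg$ on singletons therefore extends to a linear order on intentions. In this order $top(U)$ is the greatest element of $U$. Now (T) says that the operator is prioritized. ∎

For comparison, one postulate of width two yields a ranking that depends on the current database. It is the weak axiom of revealed preference.

- (W) If two requests have the same current database, and the outcome of each is an option of the other, then their outcomes are equal.

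**Proposition 1.** *An operator satisfies (W) iff for each $I$ there is a ranking $\succ_I$ such that every request with current database $I$ returns its $\succ_I$-best option.*

*Proof.* Such rankings clearly give (W). For the converse, fix $I$ and partition the databases $J$ into blocks according to $J\setminus I$. The options of a request lie in one block, for which $J\setminus I$ is $\emptyset$ or a singleton $\{i\}$.

For a nonempty family $\mathcal G$ within such a block, consider the request $(\top,I,\varphi_{I,\mathcal G},\epsilon)$ or $(\top,I,\varphi_{I[i],\mathcal G},i)$, respectively. Its options include $\mathcal G$, and its outcome lies in $\mathcal G$. Order each pair in the block by this outcome. The resulting relation extends strict inclusion.

By (W), the outcome of any request with current database $I$ beats its other options. Applied to triples, this excludes cycles of length three, so the block is linearly ordered. Order each remaining block by any extension of inclusion. Finally, order the blocks by any linear extension of inclusion between the sets $J\setminus I$. ∎

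## 4 Lower Bounds for Universal Postulates

### 4.1 Gluing Rankings along a Ring

We combine several rankings into an operator that is not ranked, although any small set of its answers agrees with one of them.

**Lemma 4.** *Let $D_1,\dots,D_L$ be a ring, and let $\succ_1,\dots,\succ_L$ be rankings such that*

*(i) $D_{l+1}\succ_j D_l$ whenever $l\ne j$;*

*(ii) $\succ_j$ and $\succ_l$ agree on the subsets of any database that includes neither $E_j$ nor $E_l$.*

*Then there is an operator $*$ that is not ranked, such that every $(L-1)$-test rejecting $*$ also rejects some $*_{\succ_j}$. Hence every class of ranked operators containing all the $*_{\succ_j}$ has width at least $L$.*

*Proof.* Use full meet revision for beliefs. Say that a request *exposes* $j$ if the union of its options includes $E_j$. This union is a database, and a ring has no three pairwise compatible members. So a request exposes at most one index.

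Let $*$ answer each request as $*_{\succ_j}$ does, for any index $j$ that is not exposed. By (ii), the choice of $j$ is irrelevant. The outcome is a maximal option determined by the set of options, so $*$ is an operator.

The probe for $\{D_l,D_{l+1}\}$ exposes $l$, and by (i) it returns $D_{l+1}$. Thus $\gg$ has a cycle, and $*$ is not ranked.

A run of an $(L-1)$-test on $*$ leaves some index $j$ unexposed throughout. The test then has the same run on $*_{\succ_j}$. ∎

### 4.2 Arbitrary Rankings

**Lemma 5.** *There is a ring of length $4k^{n-2}$ whose members all have size $n-1$.*

*Proof.* Let $r=n-2$. We use the modular Gray code [Knuth, 2011]. For $j\in\mathbb Z_{k^r}$ with base-$k$ digits $a_1,\dots,a_r$, least significant first, put $\bar\jmath=a_1$ and
$$z_j=(a_1-a_2,\ \dots,\ a_{r-1}-a_r,\ a_r)\pmod k.$$
These words are distinct. Let $p(j)$ be the least $p$ such that $a_p\ne k-1$ or $p=r$. Passing from $j$ to $j+1$ adds one, modulo $k$, to the first $p(j)$ digits. So $z_j$ and $z_{j+1}$ differ exactly at position $p(j)$. Let $y_j=z_j\cap z_{j+1}$. We need two facts.

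*(a) If $z_l$ and $z_h$ both extend $y_j$ and $\bar l=\bar h$, then $l=h$.* Indeed, the letters of $z_l$ sum to $\bar l$ modulo $k$, and this sum determines the letter in the free position.

*(b) If $\bar\jmath=\bar l$ and $y_j,y_l$ are compatible, then $j=l$.* If $p(j)=p(l)$, then $y_j=y_l$ and (a) applies. Suppose instead that $p=p(j)<p(l)$. The first digit of $l$, and hence of $j$, is $k-1$, so $2\le p<r$. Digits $p-1$ and $p$ of $l$ are equal, whereas those of $j$ differ. Thus letter $p-1$ is zero in $y_l$ and nonzero in $y_j$, contradicting compatibility.

Now use the last two time points to define
$$A_j=(z_j,-,0),\qquad F_j=(z_j,\bar\jmath,-),\qquad B_j=(y_j,\bar\jmath,1),\qquad G_j=(z_{j+1},\bar\jmath,-).$$
We check that $A_0,F_0,B_0,G_0,A_1,F_1,\dots$ is a ring.

- Distinct $A$'s clash in their first $r$ letters. So do distinct $F$'s and distinct $G$'s.
- Distinct $B$'s clash by (b).
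- Every $A$ clashes with every $B$ in the last letter.
- Compatibility of $F_j$ and $G_l$ would require both $j=l+1$ and $\bar\jmath=\bar l$, which is impossible.
- $A_j$ is compatible with $F_l$ iff $l=j$, and with $G_l$ iff $l+1=j$.
- By (a), $B_j$ is compatible with $F_l$ iff $l=j$, and with $G_l$ iff $l=j$. ∎

**Theorem 2.** *The width of the class of ranked operators lies between $4k^{n-2}$ and $k^n/(k-1)$. For two actions it is exactly $2^n$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, take the ring of Lemma 5. Let $\succ_j$ prefer larger databases. Among those of size $n-1$, let it put the ring members first, in the order
$$D_j\succ_j D_{j-1}\succ_j\dots\succ_j D_{j+1}.$$
Break all other ties by one fixed linear order.

Condition (i) of Lemma 4 holds. The rankings differ only on pairs of ring members. If a database includes two ring members but neither $E_j$ nor $E_l$, these members are $D_h,D_{h+1}$ for some $h\notin\{j,l\}$. Both $\succ_j$ and $\succ_l$ then prefer $D_{h+1}$, so (ii) holds. ∎

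**Example 2 (Continued).** The outcomes in Example 1 form the ring of Lemma 5 for the actions $0,1$ and $n=3$. The schedules are its links. If the column of $E_j$ is omitted, then $\succ_j$ explains the other seven.

The example uses a single belief, and this is possible for every horizon.

**Corollary 1.** *Let $k\ge3$, and allow the ranking in Definition 1 to depend on $\psi$, $\varphi$ and $i$, but not on $I$. The resulting class still has width at least $2^n$.*

*Proof.* Carry out the preceding construction with the ring for the actions $0,1$, which has length $2^n$. Let $S$ consist of the schedules that use action $2$. The options of $(\top,E_l,\varphi_S,\epsilon)$ are the proper subsets of $E_l$, so the glued operator returns $D_{l+1}$ and rejects $D_l$. These requests differ only in the current database. Hence the glued operator is outside the class, while every $*_{\succ_j}$ is inside it. Apply Lemma 4. ∎

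### 4.3 Priorities and Weights

**Theorem 3.** *The class of prioritized operators has width exactly four. For $n\ge8$, the width of the class of additive operators lies between $2\lfloor n/4\rfloor$ and $kn+1$.*

*Proof.* The upper bounds follow from Theorem 1.

*Priorities.* The singletons of $x_1=(0,0)$, $x_2=(0,1)$, $x_3=(1,0)$ and $x_4=(1,1)$ form a ring. Let the $j$-th priority order begin with $x_j>x_{j-1}>x_{j-2}>x_{j-3}$, with indices modulo four, and continue in a fixed way. On a database including neither $E_j$ nor $E_l$, the $j$-th and $l$-th orders agree. So do the induced rankings on its subsets, and Lemma 4 applies.

*Weights.* Let $L=2\lfloor n/4\rfloor$. Choose distinct time points $t(j,p)$ for $1\le j\le L$ and $p\in\{0,1\}$, and put
$$D_l=\{(0,t(l,0)),(0,t(l,1))\}\ \cup\ \{(1,t(j,l\bmod2)) : l+2\le j\le L,\ (l,j)\ne(1,L)\}.$$
For $l<j$, the databases $D_l$ and $D_j$ clash iff $j\ge l+2$ and $(l,j)\ne(1,L)$. So they form a ring. Since $L$ is even, consecutive indices have opposite parity, and consecutive members are disjoint. The intentions $(0,t(l,p))$ belong only to $D_l$, so the vectors $\chi(D_l)$ are linearly independent.

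*Claim. Let $c\ne0$ and $\sum_l c_l=0$. If the support of $y=\sum_l c_l\chi(D_l)$ is a database, then the support of $c$ consists of two cyclically consecutive indices.*

Let $l$ be least with $c_l\ne0$. We are done unless there is a least $j\ge l+2$ with $c_j\ne0$. In that case $y$ is nonzero at $(0,t(j,0))$ and $(0,t(j,1))$, so it vanishes at $(1,t(j,0))$ and $(1,t(j,1))$. If $(l,j)\ne(1,L)$, its entry at $(1,t(j,l\bmod2))$ is $c_l$, a contradiction. So $(l,j)=(1,L)$, and $c$ is supported within $\{1,2,L\}$. The entry of $y$ at $(1,t(L,0))$ is then $c_2$, so $c_2=0$. This proves the claim.

Let $H$ be the space of weight vectors with $w(D_1)=\dots=w(D_L)$. It contains a positive vector, since each $D_l$ has an intention of its own. A nonempty open subset of $H$ is not covered by finitely many proper subspaces. So we can choose a positive $w\in H$ such that $w(J)=w(K)$ only if
$$\chi(J)-\chi(K)\in H^\perp=\Big\{\sum_l c_l\chi(D_l):\sum_l c_l=0\Big\}.$$
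By the claim, a tie between distinct subsets $J,K$ of a database $U$ implies
$$\chi(J)-\chi(K)=\pm\big(\chi(D_{h+1})-\chi(D_h)\big)\tag{1}$$
for some $h$. As $D_h$ and $D_{h+1}$ are disjoint, it also implies $E_h\subseteq U$.

By linear independence, there are vectors $\eta_j$ with $\eta_j(D_{l+1})>\eta_j(D_l)$ for all $l\ne j$. After a perturbation, each $\eta_j$ separates all databases. For small $\delta>0$, the positive weights $w+\delta\eta_j$ define a ranking $\succ_j$ that follows $w$ and breaks its ties by $\eta_j$.

Condition (i) of Lemma 4 holds. If $U$ includes neither $E_j$ nor $E_l$, every tie among its subsets has the form (1) with $h\notin\{j,l\}$. Both $\eta_j$ and $\eta_l$ break it in the same way, so (ii) holds. ∎

## 5 Postulates with Alternating Quantifiers

One might hope to avoid Theorem 2 with postulates that assert the existence of suitable intentions, databases or formulas.

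**Definition 4 (Depth and Size).** A postulate of *depth* $d$ and *size* $s$ is a statement
$$Q_1\xi_1\in X_1\ \cdots\ Q_d\xi_d\in X_d:\quad \theta_{\xi_1,\dots,\xi_d}\text{ accepts}.$$
Here each $Q_j$ is $\forall$ or $\exists$, each $\theta_{\xi_1,\dots,\xi_d}$ is an $s$-test, the sets $X_j$ are nonempty, and $|X_j|\le2^s$ for $j<d$.

A variable may stand for a tuple, so each $Q_j$ represents a quantifier block. The last block is unrestricted, so universal postulates have depth one. Some restriction on the other blocks is necessary. Without it, Definition 1 itself would be a postulate of depth two that makes one request.

**Theorem 4.** *Fix $k\ge2$ and $d\ge1$. As $n$ grows, the least size of a postulate of depth $d$ characterizing the ranked operators is*
$$\Omega\big(2^{n/d}/n\big)\qquad\text{and}\qquad O\big(n\,k^{n/\lceil d/2\rceil}\big).$$

We use the theorem of Håstad [1986]: for fixed $D\ge2$, a depth-$D$ circuit of unbounded fan-in AND and OR gates over literals that computes the parity of $m$ bits has $2^{\Omega(m^{1/(D-1)})}$ gates. The next lemma adapts the familiar reduction of parity to connectivity [Furst et al., 1984].

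**Lemma 6.** *Let $n\ge4$ and $m=2^{n-2}$. There are operators $*_x$, for $x\in\{0,1\}^m$, such that the answer to each fixed request depends on at most one bit of $x$, and $*_x$ is ranked iff $x$ has odd parity.*

*Proof.* Call a database *binary* if it uses only the actions $0,1$. Let $z_j$, for $j\in\mathbb Z_m$, be the binary Gray code from Lemma 5. Let $g_0,\dots,g_3$ be $00,01,11,10$. The binary schedules are the words $[j,h]=z_jg_h$ with $h\in\mathbb Z_4$. Define a permutation of them by
$$f[j,h]=\begin{cases}[j,\ h+1+2x_j]&\text{if }h\equiv j\pmod 2,\\ [j+1,\ h]&\text{otherwise.}\end{cases}$$
Each step changes one letter. Both $f[j,h]$ and $f^{-1}[j,h]$ depend on $x$ only through $x_j$.

A full round of $2m$ steps adds $m+2\sum_jx_j\equiv2\sum_jx_j\pmod4$ to $h$. So $f$ has two cycles of length $2m$ if the parity is even, and one cycle of length $4m$ if it is odd.

Put $e(v)=v\cap f(v)$. These databases have size $n-1$. They are distinct, since $f$ has no cycle of length two. The only ones included in $v$ are $e(v)$ and $e(f^{-1}v)$.

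Fix a ranking $>$ that prefers larger databases, and prefers binary to nonbinary databases of equal size. For a binary schedule $v$, obtain $>_v$ from $>$ by moving $e(v)$ to the first place and $e(f^{-1}v)$ to the second place among the databases of size $n-1$. For $v_0=[0,0]$ only, exchange these two places.

The operator $*_x$ uses full meet revision. If the union of the options is a binary schedule $v$, it returns the $>_v$-best option. Otherwise it returns the $>$-best option. The options do not depend on $x$, so each answer depends on at most one bit.

If the parity is even, one cycle of $f$ avoids $v_0$. Along it we have $e(v)\gg e(f^{-1}v)$, so $*_x$ is not ranked.

If the parity is odd, put $v_l=f^l(v_0)$. Obtain $\succ$ from $>$ by moving
$$e(v_{4m-1})\succ\dots\succ e(v_1)\succ e(v_0)$$
to the top among the databases of size $n-1$. On the subsets of each binary schedule $v$, including $v_0$, this ranking agrees with $>_v$. Any other database includes at most one binary database of size $n-1$, so $\succ$ agrees with $>$ on its subsets. Hence $*_x=*_\succ$. ∎

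*Proof of Theorem 4.* For the lower bound, apply a characterizing postulate of size $s$ to the operators $*_x$. Each test becomes a decision tree of depth at most $s$ in the bits of $x$. It can therefore be written as a CNF, and as a DNF, with at most $s$ literals per clause or term.

Use CNFs if $Q_d$ is universal, and DNFs otherwise. The last quantifier then becomes a single gate over clauses or terms. There are at most $(2m+1)^s$ distinct ones, however large $X_d$ is. The other quantifiers add $d-1$ layers. We obtain a circuit for parity of depth $d+1$ with at most
$$(2m+1)^s+d\,2^{s(d-1)}=2^{O(sn)}$$
gates. Håstad's theorem gives $sn=\Omega(m^{1/d})$.

For the upper bound, we subdivide walks as in Savitch [1970]. Let $r=\lceil d/2\rceil$ and $b=\lceil k^{n/r}\rceil$. Let $N_h(J,K)$ say that there is no $\gg$-walk of length at most $b^h$ from $J$ to $K$, with length zero allowed. Then $N_0$ is a 1-test, and
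$$N_{h+1}(J_0,J_b)\iff\forall J_1,\dots,J_{b-1}\ \exists l<b:\ N_h(J_l,J_{l+1}).$$
In $N_1$ the existential quantifier can be absorbed into a $b$-test. Thus
$$\forall J,K:\ K\gg J\rightarrow N_r(J,K)$$
has a prenex form with $2r-1\le d$ blocks, each ranging over at most $(k+1)^{n(b+1)}$ values. It holds for ranked operators, and it excludes all cycles of length at most $k^n$. Its last block is universal, so (R) can be merged into it at the cost of two more requests. By Theorem 1, the result characterizes the ranked operators. Its size is $O(nb)$. ∎

A list of a fixed number of postulates of depth $d$ only adds one layer to the circuit. So some member of a characterizing list has size $\Omega(2^{n/(d+1)}/n)$.

## 6 Related Work

Representation theorems for intention revision have been extended to iterated revision [van Zee et al., 2020], to stochastic environments [Motamed et al., 2024], and to group intentions, where pre-orders on strategy profiles are used [Motamed et al., 2026]. We know of no earlier lower bound on postulates for intention revision.

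The closest negative results concern belief revision. Schlechta [2004] and Ben-Naim [2006] show that operators defined by a fixed distance have no finite universal characterization. Their argument builds a long cycle that a short condition cannot inspect completely, and Lemma 4 follows this pattern. Turán and Yaggie [2014] obtain non-characterizability for certain classes of partial orders through monadic second-order logic, again for postulates quantified universally over formulas. Our contribution is to identify clashes in time as a source of such cycles, to prove matching bounds on their length, and to treat quantifier alternation.

The arguments from acyclicity to an order [Richter, 1966] and from cancellation to weights [Scott, 1964] are classical. Fishburn [1997] proves a linear lower bound on the number of comparisons in cancellation conditions for orders on subsets. Theorem 3 counts requests, each of which may reveal exponentially many comparisons, and so uses a different construction.

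## 7 Conclusion

The selection function of van Zee and Doder can be replaced by a fixed priority order at the cost of two further postulates. No finite list of universal postulates does the same, for all horizons, for fixed weights or a fixed ranking. With two actions, an operator can agree with some ranking on any $2^n-1$ revisions and still have no ranking at all.

The exact width for rankings with more than two actions remains open. So do the constant in the linear bound for weights, and the constant in the exponent of Theorem 4.

## References

- J. Ben-Naim. Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082, 2006.
- P. C. Fishburn. Failure of cancellation conditions for additive linear orders. *Journal of Combinatorial Designs*, 5:353–365, 1997.
- M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17:13–27, 1984.
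- J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, pages 6–20, 1986.
- T. Icard, E. Pacuit, and Y. Shoham. Joint revision of belief and intention. In *KR*, pages 572–574, 2010.
- H. Katsuno and A. O. Mendelzon. Propositional knowledge base revision and minimal change. *Artificial Intelligence*, 52:263–294, 1991.
- D. E. Knuth. *The Art of Computer Programming*, volume 4A, Section 7.2.1.1. Addison-Wesley, 2011.
- N. Motamed, N. Alechina, M. Dastani, and D. Doder. Revising beliefs and intentions in stochastic environments. In *IJCAI*, pages 3513–3522, 2024.
- N. Motamed, N. Alechina, M. Dastani, and D. Doder. Rational revision of group intentions. In *AAAI*, 2026.
- M. K. Richter. Revealed preference theory. *Econometrica*, 34:635–645, 1966.
- W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.
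- K. Schlechta. *Coherent Systems*. Elsevier, 2004.
- D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.
- Y. Shoham. Logical theories of intention and the database perspective. *Journal of Philosophical Logic*, 38:633–647, 2009.
- G. Turán and J. Yaggie. Non-characterizability of belief revision: an application of finite model theory. arXiv:1403.6512, 2014.
- M. van Zee and D. Doder. AGM-style revision of beliefs and intentions from a database perspective (preliminary version). arXiv:1604.07183, 2016.
- M. van Zee, D. Doder, L. van der Torre, M. Dastani, T. Icard, and E. Pacuit. Intention as commitment toward time. *Artificial Intelligence*, 283, 2020.
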